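# Lossless Zero-Shot Safety Transfer for Cascade Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for a cascade system is often trained on a reduced-order model, in which the inner state is an action, and then deployed through an inner-loop controller. Existing probabilistic guarantees lose a term that grows with the tracking error and with the variation of the reference. We show that this loss can be removed. For smooth Gaussian policies, nonlinear stochastic outer dynamics and an inner chain of integrators of any order, we construct a controller under which the full-order system has exactly the state-action distribution of the reduced-order model at every time. The return and the safety certificate therefore transfer unchanged. The controller is computed from rollouts of the reduced-order model, with no density estimation, and its input has moments of all orders. Saturating the input costs a stretched-exponentially small probability, whereas controllers that ignore the state distribution suffer a polynomial loss. A second controller preserves the continuous-time probability of remaining safe exactly.

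## I. Introduction

Reinforcement learning (RL) policies for vehicles and robots are commonly trained on models that omit the fast dynamics. A quadrotor policy, for instance, learns to command an attitude as if the attitude could change instantly. Any safety certificate obtained in training then refers to a system other than the one that flies.

Rabiei, Mishra and Paternain [1], building on [2], asked whether such a certificate survives deployment on a cascade system. They lower-bound the deployed probability of safety by

$$1-\delta-\frac{L}{1-\alpha}(e_0+\beta D).\tag{1}$$

Here $\delta$ is the risk allowed in training, $\alpha$, $\beta$ and $e_0$ describe the tracking loop, $L$ is a total variation Lipschitz constant of the transitions, and $D$ is the cumulative variation of the reference. They leave the control of $D$ as an open direction. For a stochastic policy, $D$ grows with the horizon and diverges as the sampling period shrinks. For noiseless dynamics, $L$ is infinite.

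Other approaches to layered control also rest on tracking. Simulation functions bound the distance between the trajectories of the two layers [3], [4]. Barrier methods for deterministic systems combine a reduced-order certificate with a tracking certificate [5], [6]. Singular perturbation methods recover the reduced-order certificate in the limit of an infinitely fast inner loop [7]. With a deterministic policy and no noise, backstepping tracks exactly [8]. With noise in the policy or the plant, the reference is in general not differentiable, and no finite input tracks it.

Our starting point is that the certificate in [1] does not require tracking. It is an expected cumulative cost [9], so it depends only on the distribution of the state at each time. We therefore ask the inner loop to reproduce these distributions, and we obtain three results.

1. An explicit controller reproduces the state-action distribution exactly at all times (Theorem 1). The last term of (1) disappears, with no assumption on reference variation and no need for process noise. When the noise reaches all outer states, the bound on the input does not depend on the horizon.
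2. For noisy kinematic and mechanical systems with position constraints, a feedback law reproduces the distribution of the failure time exactly (Theorem 2).
3. With inputs limited to $\bar U$, the first controller loses at most $C(1+T)\exp(-c\bar U^{2/\kappa})$. Any controller that does not know the state distribution loses at least $c\bar U^{-4}$ on a scalar linear example (Theorem 3).

These results require structure that [1] does not: known inner dynamics, a smooth Gaussian policy, a Gaussian initial state and a prescribed initialization of the inner state. They are stated in continuous time.

Several ingredients come from other areas. Following a prescribed density by solving a continuity equation goes back to Moser [10]. It is used for driftless and linear control systems in [11], and its linear-Gaussian relative is covariance control [12]. Diffusions with given marginals are described in [13], [14], without the constraint that the input enters only at the end of a chain. The simplest instance of our construction is the passage from overdamped to underdamped Langevin dynamics (see [15]). Replacing an intractable density by a random one is the idea behind pseudo-marginal methods [16] and intertwining [17]. Perturbing past noise is Bismut's device [18], and the proof of Lemma 2 uses the time reversal behind integral fluctuation theorems [19]. To our knowledge, neither the exact transfer results nor the rollout controller have appeared before.

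Section II describes the full-order system and Section III the reduced-order model. Section IV constructs the controllers and states the guarantees, which are proved in Section V. Section VI specializes them to a quadrotor, and Section VII concludes.

## II. Problem Formulation

The outer state is $S_t\in\mathbb R^n$, the inner state is $(X^1_t,\dots,X^r_t)$ with $X^j_t\in\mathbb R^m$, and the inner input is $U_t\in\mathbb R^m$. The full-order system is

$$\begin{aligned}dS_t&=F(t,S_t,X^1_t)\,dt+\Sigma\,dW^0_t,\\ dX^j_t&=X^{j+1}_t\,dt+N_j\,dW^j_t,\qquad j=1,\dots,r,\end{aligned}\tag{2}$$

where $X^{r+1}_t:=U_t$ and $W=(W^0,\dots,W^r)$ is a standard Brownian motion. The constant matrices $\Sigma$ and $N_j$ are arbitrary and may be zero.

The inner equations do not involve $S_t$, which is the cascade property. They are the normal form of a feedback-linearized inner system. For a quadrotor, $r=2$, $X^1$ is the pitch and $U$ is the angular acceleration. Inputs that act directly on the outer state, such as thrust, are issued by the policy in both models, and we absorb them into $F$.

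Let $\mathcal S_{\rm safe}\subset\mathbb R^n$ be the safe set and $\mathcal T\subset[0,T]$ a finite set of monitoring times. Write $\mathbb P_K$ for the law of (2) in closed loop. The goal is

$$\mathbb P_K\big(S_t\in\mathcal S_{\rm safe}\text{ for all }t\in\mathcal T\big)\ge1-\delta.\tag{3}$$

## III. Reduced-Order Model Training

In the reduced-order model, the policy draws a reference $X^\star_t$ from $\pi_t(\cdot\mid s)=\mathcal N(\mu(t,s),\Theta)$, with $\Theta\succ0$, and the reference takes effect at once. In continuous time the exploration noise averages out of the drift [20], so that

$$dS_t=\bar F(t,S_t)\,dt+\Sigma\,dW^0_t,\qquad \bar F(t,s):=\int F(t,s,x)\,\pi_t(dx\mid s).\tag{4}$$

We write $\mathbb P_R$ for this model. Training maximizes a return $J_r$, an expected sum or time integral of bounded functions of $(S_t,X^\star_t)$, subject to

$$J_c:=\sum_{t\in\mathcal T}\mathbb P_R(S_t\notin\mathcal S_{\rm safe})\le\delta.\tag{5}$$

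In the full-order system, $J_r$ and $J_c$ are evaluated on $(S_t,X^1_t)$. We never use optimality of the policy.

**Assumption 1.** The maps $F$ and $\mu$ are smooth, each of their partial derivatives of order at least one is bounded, and $F(t,0,0)$ and $\mu(t,0)$ are bounded in $t$. In both models, $S_0\sim\mathcal N(\bar s,\Lambda)$ with $\Lambda\succ0$.

Networks with $\tanh$ activations satisfy the condition on $\mu$. The next assumption is used only for horizon-independent constants and for Theorem 2.

**Assumption 2.** The outer state consists of blocks $s=(s_1,\dots,s_l)$ of equal size, with $F_i=s_{i+1}$ for $i<l$. Only the last block of $\Sigma$ is nonzero, and that block is invertible.

The case $l=1$ is a kinematic model with nondegenerate noise. The case $l=2$ is a mechanical system subject to random forces.

## IV. Transfer Safety Guarantees

The construction is a form of backstepping in which the object passed down the chain is a probability density. The density of $S_t$ under (4) is usually unavailable, so we allow random densities, driven by a path $\omega$ that the controller generates.

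### A. Lifting a density through one integrator

**Definition 1.** Let $\omega$ be a continuous path of the same dimension as $W^0$. A *field* is a map $f_t(z)=\hat f(t,z,\omega_t)$, where $\hat f(t,z,w)$ may depend on $\omega$ up to time $t$, is smooth in $(z,w)$, and is $C^1$ in $t$ together with all its $(z,w)$-derivatives. We set

$$\mathsf Df:=\partial_t\hat f+\tfrac12\Delta_w\hat f,\qquad \mathsf Vf:=\nabla_w\hat f,$$

so that $df=\mathsf Df\,dt+\mathsf Vf\,d\omega$ when $\omega$ is a Brownian motion. Given a drift $b$ and a constant matrix $a\succeq0$, a positive field $q$ is *carried by* $(b,a)$ if

$$\mathsf Dq=-\operatorname{div}(bq)+\tfrac12a:\nabla^2q.\tag{6}$$

Here $a:\nabla^2=\sum_{i,k}a_{ik}\partial_i\partial_k$. For a deterministic function, $\mathsf D=\partial_t$, $\mathsf V=0$, and (6) is the Fokker–Planck equation. We write $\gamma_\Theta$ for the density of $\mathcal N(0,\Theta)$.

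**Proposition 1.** Let $q(z)$ be carried by $(\bar b,a)$. Let $\mu(z)$ be an $\mathbb R^m$-valued field with Jacobian $J$, and put $\xi=x-\mu(z)$. Suppose that the drift $b(z,x)$ and the matrix field $\Phi(z,\xi)$ satisfy, column by column,

$$\big(b(z,\mu+\xi)-\bar b(z)\big)\gamma_\Theta(\xi)=-\operatorname{div}_\xi(\Phi\gamma_\Theta).\tag{7}$$

Then, for any constant $N$, the field $\rho(z,x)=q(z)\gamma_\Theta(\xi)$ is carried by $\big((b,u),\operatorname{diag}(a,NN^\top)\big)$, where

$$\begin{aligned}u={}&\mathsf D\mu+Jb-\tfrac12a:\nabla^2\mu+\operatorname{div}_z\Phi+(\Phi-Ja)\nabla\log q+\mathsf V\mu\,\mathsf V\log q\\&-\tfrac12\big(JaJ^\top+NN^\top-\mathsf V\mu\,\mathsf V\mu^\top\big)\Theta^{-1}\xi,\end{aligned}\tag{8}$$

and $\operatorname{div}_z\Phi$ is taken row by row at fixed $\xi$.

*Proof.* Write $\gamma=\gamma_\Theta(\xi)$. For a vector $c$ and a symmetric matrix $C$ that do not depend on $x$,

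$$q\,c\cdot\nabla\gamma=\operatorname{div}_x(\rho c),\qquad q\,C:\nabla^2\gamma=-\operatorname{div}_x(\rho\,C\Theta^{-1}\xi).$$

Itô's product rule therefore gives

$$\mathsf D\rho=\gamma\,\mathsf Dq-\operatorname{div}_x\Big(\rho\big[\mathsf D\mu+\mathsf V\mu\,\mathsf V\log q+\tfrac12\mathsf V\mu\,\mathsf V\mu^\top\Theta^{-1}\xi\big]\Big).$$

The chain rule and (7) give

$$\operatorname{div}_z(b\rho)=\gamma\operatorname{div}(\bar bq)-\operatorname{div}_x\Big(\rho\big[Jb+\operatorname{div}_z\Phi+\Phi\nabla\log q\big]\Big).$$

Finally,

$$\begin{aligned}\tfrac12a:\nabla_z^2\rho+\tfrac12NN^\top:\nabla_x^2\rho={}&\tfrac12\gamma\,a:\nabla^2q\\&-\operatorname{div}_x\Big(\rho\big[Ja\nabla\log q+\tfrac12a:\nabla^2\mu+\tfrac12(JaJ^\top+NN^\top)\Theta^{-1}\xi\big]\Big).\end{aligned}$$

Add the first two identities and subtract the third. The terms outside $\operatorname{div}_x$ cancel by (6), and the rest is $-\operatorname{div}_x(u\rho)$. ∎

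For the drift $F$, condition (7) holds with

$$\Phi_F=\Theta\int_0^1\mathbb E\Big[\nabla_xF\big(t,s,\mu+\lambda\xi+\sqrt{1-\lambda^2}\,\xi'\big)\Big]^\top d\lambda,\qquad\xi'\sim\mathcal N(0,\Theta).\tag{9}$$

To see this, let $P_v$ be the Ornstein–Uhlenbeck semigroup with generator $\mathcal A=\gamma_\Theta^{-1}\operatorname{div}(\gamma_\Theta\Theta\nabla\,\cdot)$. Then $f-\mathbb Ef=-\int_0^\infty\mathcal AP_vf\,dv$ and $\nabla P_vf=e^{-v}P_v\nabla f$. Substituting $\lambda=e^{-v}$ gives (9). By Assumption 1, $\Phi_F$ and its derivatives are bounded.

**Example 1.** Let $dS=X\,dt+\sqrt2\,dW^0$, $dX=U\,dt$ and $\pi(\cdot\mid s)=\mathcal N(-s,1)$. The reduced-order model has stationary law $\mathcal N(0,1)$. The tracking law $U=k(-S-X)$ gives stationary variance $1+1/k$, which is too large for every gain $k>0$. Formula (8) with $q=\gamma_1$ gives $U=-4S-2X$, which preserves both $S\sim\mathcal N(0,1)$ and $X\mid S\sim\mathcal N(-S,1)$.

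### B. The controller

Let $z^0$ be either $s$ or $(s,y)$, where $y$ is a state of the controller. A *base density* is a field $q_0(z^0)$ carried by $(\bar b_0,a_0)$, where the $s$-component of $\bar b_0$ is $\bar F$ and $a_0=\operatorname{diag}(\Sigma\Sigma^\top,0)$.

Set $\mu_1=\mu$ and $\Theta_1=\Theta$, and choose any $\Theta_2,\dots,\Theta_r\succ0$. For $j=1,\dots,r$, apply Proposition 1 to the density from the previous step, with data $(\mu_j,\Theta_j,N_j)$, and call the output $u=:\mu_{j+1}$.

- At step $1$, $b$ is $\bar b_0$ with $\bar F$ replaced by $F(t,s,x^1)$, and $\Phi=(\Phi_F,0)$.
- At step $j\ge2$, the last block of $\bar b$ is $\mu_j$. The drift $b$ has $x^j$ in its place, and $\Phi=(0,\Theta_j)$.

With $z=(z^0,x^1,\dots,x^r)$ and $\xi^j=x^j-\mu_j$, the result is the field

$$\rho_t(z)=q_{0,t}(z^0)\prod_{j=1}^r\gamma_{\Theta_j}(\xi^j).\tag{10}$$

The controller lets $y$ follow its component of $\bar b_0$ and sets

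$$U_t=\mu_{r+1}(t,Z_t),\qquad d\omega_t=\mathsf V\log\rho_t(Z_t)\,dt+dB_t,\tag{11}$$

where $B$ is a private Brownian motion. It observes the state but not the disturbance $W$. By construction, $\rho$ is carried by the closed-loop drift and noise covariance of $Z$.

**Assumption 3** (warm start). The variables $\xi^j_0=X_0^j-\mu_j(0,Z_0)$ are independent, have laws $\mathcal N(0,\Theta_j)$, and are independent of $S_0$.

Since $\mu_j$ depends only on $(z^0,x^1,\dots,x^{j-1})$, this specifies the inner state recursively. It plays the role of $e_0=0$ in (1). For $r=1$ it says that $X_0\sim\pi_0(\cdot\mid S_0)$, which exactness at time zero requires.

### C. A base density computed from rollouts

A *virtual history* consists of a vector $\zeta_0\in\mathbb R^n$ and a noise path $\omega$. Under its *nominal law*, these are a standard Gaussian vector and an independent Brownian motion. Let $\tilde S_t$ solve (4) with initial state $\bar s+\Lambda^{1/2}\zeta_0$ and noise $\omega$.

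We single out a standard Gaussian coordinate $g$ of the history, hold the rest fixed, and define a diffeomorphism $z^0=\Psi_t(g)$. With $G_t=\Psi_t^{-1}$, the base density is

$$q_{0,t}(z^0)=\gamma_I\big(G_t(z^0)\big)\,\big|\det\nabla G_t(z^0)\big|.\tag{12}$$

*Basic version.* Take $g=\zeta_0$ and $\Psi_t(g)=\tilde S_t$, with no $y$. Then $G_t(S_t)$ is found by integrating (4) backward along $\omega$.

*Windowed version* (under Assumption 2). In the basic version, $\nabla G_t$ can grow exponentially in $t$. To prevent this, we keep moving the free coordinate into the recent noise.

Measure time in units of a small $h>0$, and $s_i$ in units of $h^{l-i+1/2}$. After rescaling the inner chain accordingly, the model has the same form and the same $\Sigma$. Moreover, $\nabla\bar F=A+O(h)$, where $A$ is the block shift matrix. Put

$$Q=\int_0^1e^{Av}\Sigma\Sigma^\top e^{A^\top v}dv\succ0,\qquad\zeta_k=Q^{-1/2}\int_{k-1}^ke^{A(k-v)}\Sigma\,d\omega_v\quad(k\ge1).$$

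Under the nominal law, the $\zeta_k$ are independent standard Gaussian vectors. Changing $\zeta_k$ by $c$, with its independent complement fixed, adds $\Sigma^\top e^{A^\top(k-v)}Q^{-1/2}c\,dv$ to $d\omega_v$ on $[k-1,k]$.

On $[0,1]$, use the basic version. On $[k,k+1]$ with $k\ge1$, write $e^A\Lambda^{1/2}$ (if $k=1$) or $e^AQ^{1/2}$ (if $k\ge2$) as $PR$, with $P\succ0$ and $R$ orthogonal. Split the history up to time $k$ into

$$g=(g_1,g_2)=(R\zeta_{k-1},\zeta_k)$$

and an independent remainder, which stays frozen during the window. Within the window, $\omega$ denotes the noise accumulated since time $k$.

Let $\alpha=\alpha(t-k)\in[0,\pi/2]$ be a fixed smooth function, equal to $0$ near $t=k$ and to $\pi/2$ near $t=k+1$. Define

$$\Psi_t(g)=(\tilde S_t,y),\qquad y=-g_1\sin\alpha+g_2\cos\alpha,\qquad\eta=g_1\cos\alpha+g_2\sin\alpha.\tag{13}$$

The $y$-component of $\bar b_0$ is $-\dot\alpha\eta$, evaluated at $g=G_t(s,y)$.

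At each time, $g=G_t(Z^0_t)$ completes a virtual history whose rollout ends at the true state $S_t$. At time $k+1$, the controller splits this history afresh and resets $y$ to $\zeta_{k+1}$.

### D. Main results

**Theorem 1** (Lossless transfer). Under Assumptions 1 and 3, the closed loop (2), (11), (12) has a unique strong solution on $[0,T]$, and the following hold.

1. For every $t$, the law of $(S_t,X^1_t)$ under $\mathbb P_K$ equals the law of $(S_t,X^\star_t)$ under $\mathbb P_R$. In particular, $J_r$ and $J_c$ are the same in both models, and (5) implies (3).
2. For every $t$ there is a standard Gaussian vector $\Xi_t$, of dimension at most $2n+rm$, such that
$$|U_t|\le C\,(1+|S_t|+|\Xi_t|)^\kappa.\tag{14}$$
The exponent $\kappa$ depends only on $r$. One can take $\kappa=1$ for $r=1$ and $\kappa=3$ for $r=2$.
3. Under Assumption 2, the windowed controller and its constant $C$ do not depend on $T$.

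The controller does not depend on the reward or the safe set, so it transfers all of them at once. This includes constraints on $X^1$, which [1, Remark 1] leaves aside. Evaluating it requires finitely many derivatives of $G_t$ at the current state, and these come from the variational equations along one rollout. In the windowed version, that rollout spans at most three windows.

Constraint (5) is a union bound and may be conservative. The next result transfers the probability of safety itself, with continuous monitoring. Let $\tau=\inf\{t\ge0:S_t\notin\mathcal S_{\rm safe}\}$.

**Theorem 2** (Exact probability of safety). Suppose Assumptions 1 and 2 hold and $\mathcal S_{\rm safe}=\{s:s_1\in\mathcal O\}$, where $\mathcal O$ is an open half-space or an open set with compact $C^2$ boundary. Then $\mathbb P_R(S_t\in ds,\tau>t)$ has a density $p^\circ_t(s)$ that is a base density on $\mathcal S_{\rm safe}$. With $q_0=p^\circ$, the controller (11) is a smooth function of time and state.

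If Assumption 3 holds given $S_0\in\mathcal S_{\rm safe}$, the closed loop is well defined until $\tau$, and for all $t\ge0$,

$$\mathbb P_K(S_t\in ds,\,X_t^1\in dx,\,\tau>t)=p_t^\circ(s)\,ds\,\pi_t(dx\mid s).$$

In particular, $\mathbb P_K(\tau>T)=\mathbb P_R(\tau>T)$ for every $T$.

This second controller needs the density $p^\circ$, and its input may grow without bound near the boundary. The first controller tolerates input limits well, as the next theorem shows.

**Theorem 3** (Bounded inputs). Let $\bar U\ge1$.

(a) Run the controller of Theorem 1 until $|U_t|$ first reaches $\bar U$, and any admissible controller afterward. Then every probability on $[0,T]$ changes by at most

$$C(1+T)\exp\big(-c\,\bar U^{2/\kappa}\big).\tag{15}$$

For the windowed controller, $C$ and $c$ do not depend on $T$, provided that $\sup_t\mathbb E_Re^{c_0|S_t|^2}<\infty$ for some $c_0>0$.

(b) In Example 1, let $X_0\sim\pi(\cdot\mid S_0)$. Fix any causal, possibly randomized, controller with $|U|\le\bar U$, and use it for both $S_0\sim\mathcal N(0,1)$ and $S_0\sim\mathcal N(0,\frac12)$. For one of these laws there are a time $t\le1$ and a Borel set $E$ such that

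$$\mathbb P_K(S_t\in E)\ge\mathbb P_R(S_t\in E)+c\,\bar U^{-4},$$

where $c>0$ is universal.

Part (b) covers every tracking law, including laws that know $F$ and $\pi$ and observe the whole past. In the same example, (15) decays like $e^{-c\bar U^2}$. Thus superpolynomial accuracy, uniformly over times and safe sets, requires knowledge of the state distribution.

**Remark 1.** If $F$ is affine in $x$, then $\bar F$ does not depend on $\Theta$. The conclusions about $S_t$ then hold for the deterministic policy $\mu$, with $\Theta$ as a design parameter.

**Remark 2.** Suppose the initial law is within total variation distance $\epsilon$ of the prescribed one. Then (3) holds with $\delta+\epsilon$ in place of $\delta$. If instead its density with respect to the prescribed law is at most $K_0$, then (3) holds with $K_0\delta$.

## V. Analysis

We first check that (12) is a base density. We then show that a carried field dominates the law of the closed loop. Theorems 1 and 2 follow by showing that no mass is lost.

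Call a field *tame* if it is a smooth function of $t$, $z$ and finitely many of $G_t(z^0),\nabla G_t(z^0),\nabla^2G_t(z^0),\dots$, and if this function and each of its partial derivatives, evaluated at these arguments, is bounded by a polynomial in $|z|+|G_t(z^0)|$. The polynomial may not depend on $\omega$, the frozen remainder or the window.

**Lemma 1.** In the basic version, and in the windowed version with $h$ small enough, the following hold.

1. $\Psi_t$ is a diffeomorphism. Each derivative of $\Psi_t$ or $G_t$ of order at least one has a deterministic bound, which in the windowed version is independent of the window.
2. The field (12) is carried by $(\bar b_0,a_0)$.
3. The fields $\mu_1,\dots,\mu_{r+1}$ and $\log\rho$ are tame. Tame fields are closed under $\nabla$, $\mathsf D$ and $\mathsf V$, and are Lipschitz in $(z,\omega)$ on bounded sets, with the uniform norm on $\omega$.

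*Proof.* (1) The process $\tilde S-\Sigma\omega$ solves an ordinary differential equation whose right side has bounded spatial derivatives. Grönwall's inequality bounds the derivatives of $\Psi_t$ in terms of the length of the rollout. In the basic version, the same argument applies to the backward flow, which gives $G_t$.

In the windowed version, the transition matrices of the linearization differ from those of $A$ by $O(h)$ over three windows. Hence

$$\partial_{g_1}\tilde S_t=e^{A(t-k)}(I+E_1)P,\qquad\partial_{g_2}\tilde S_t=e^{A(t-k)}(I+E_2)Q^{1/2},$$

with $\|E_1\|,\|E_2\|=O(h)$. For $k=1$, the factor $P$ comes out exactly, so this estimate does not depend on $\Lambda$.

Let $M=P\cos\alpha+Q^{1/2}\sin\alpha$. At fixed $y$,

$$\partial_\eta\tilde S_t=e^{A(t-k)}(I+E)M,\qquad E=E_1+(E_2-E_1)\sin\alpha\;Q^{1/2}M^{-1}.$$

Since $M\succeq Q^{1/2}\sin\alpha$, we have $\|\sin\alpha\,Q^{1/2}M^{-1}\|\le\|Q^{1/2}\|\|Q^{-1/2}\|$. Thus $\|E\|\le\frac12$ for small $h$.

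The map $M\eta\mapsto e^{-A(t-k)}\tilde S_t$ is then the identity plus a contraction. It is a diffeomorphism and can be inverted by fixed-point iteration. Moreover, $M^{-1}$ is uniformly bounded, because $\cos\alpha+\sin\alpha\ge1$ and $P$ takes only two values. So $\nabla G_t$ is bounded, and the chain rule bounds the higher derivatives.

(2) Let $\Sigma_0$ be $\Sigma$ padded with zero rows for $y$. The map $\Psi_t-\Sigma_0\omega_t$ is $C^1$ in $t$, with derivative $\bar b_0(\Psi_t)$. Its inverse solves the corresponding transport equation, and the image of $\gamma_I$ under it solves the continuity equation. Shifting back by $\Sigma_0\omega_t$ gives (6) for $q_0$, together with

$$\mathsf Vq_0=-\Sigma_0^\top\nabla q_0,\qquad\mathsf DG=-\nabla G\,\bar b_0+\tfrac12a_0:\nabla^2G,\qquad\mathsf VG=-\nabla G\,\Sigma_0.\tag{16}$$

(3) By (1), $\bar b_0$ and $\log q_0=-\frac12|G|^2+\log|\det\nabla G|+\text{const}$ are tame. Closure follows from (16), its spatial derivatives and the chain rule. Formula (8) then shows inductively that each $\mu_j$ is tame, and hence so is $\log\rho$.

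By Grönwall's inequality, $\Psi_t$ and its derivatives are Lipschitz in $\omega$. By (1), the same is true of $G_t$ and its derivatives, which proves the last claim. ∎

**Lemma 2** (Domination). Let $\rho$ be carried by $(b,a)$ on $[t_0,t_1]\times\mathcal D$, where $\mathcal D$ is open and $a=\bar\Sigma\bar\Sigma^\top$. Put $H=\mathsf V\log\rho$. Suppose that $b$ and $H$ are fields, bounded and Lipschitz in $(z,\omega)$ when $z$ ranges over a compact subset of $\mathcal D$ and $\omega$ over a bounded set. Let

$$dZ=b_t(Z)\,dt+\bar\Sigma\,dW,\qquad d\omega=H_t(Z)\,dt+dB,\qquad\omega_{t_0}=0,$$

where $Z_{t_0}$ has density $\rho_{t_0}$ on $\mathcal D$ and is independent of the increments of $(W,B)$. Let $\sigma$ be the lifetime of the solution in $\mathcal D$. Then, for every measurable $\varphi\ge0$,

$$\mathbb E\big[\varphi(Z_t,\omega_{[t_0,t]});\,t<\sigma\big]\le\mathbb E^0\int_{\mathcal D}\varphi(z,\omega_{[t_0,t]})\,\rho_t(z)\,dz,\tag{17}$$

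where $\omega$ is a Brownian motion under $\mathbb E^0$.

*Proof.* The solution exists and is pathwise unique up to $\sigma$. Under $\mathbb P^0$, let $\omega$ be a Brownian motion independent of $(W,Z_{t_0})$, and solve only the equation for $Z$. Apply Girsanov's theorem up to the exit from a compact set, and let that set increase. The left side of (17) then equals $\mathbb E^0[\varphi\,\Gamma_t;\,t<\sigma]$, where

$$\Gamma_t=\exp\Big(\int H\cdot d\omega-\tfrac12\int|H|^2\Big).$$

All integrals here are over $[t_0,t]$ and along $Z$.

Let $\ell=\log\rho$ and $v=\bar\Sigma^\top\nabla\ell$. By (6),

$$\mathsf D\ell=-\operatorname{div}b-b\cdot\nabla\ell+\tfrac12a:\nabla^2\ell+\tfrac12|v|^2-\tfrac12|H|^2.$$

Since $\omega$ and $W$ are independent, Itô's formula gives

$$d\ell_t(Z_t)=d\log\Gamma_t+\big(-\operatorname{div}b+\tfrac12|v|^2\big)dt+v\cdot dW+a:\nabla^2\ell\,dt.$$

The last term is the covariation of $v(Z)$ with $W$. The last two terms therefore integrate to

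$$\mathcal I=\lim\sum_iv_{r_{i+1}}(Z_{r_{i+1}})\cdot(W_{r_{i+1}}-W_{r_i}),$$

a limit in probability along partitions $(r_i)$ of $[t_0,t]$. Consequently,

$$\rho_{t_0}(Z_{t_0})\,\Gamma_t=\rho_t(Z_t)\,e^{\int\operatorname{div}b}\,\mathcal E,\qquad\mathcal E=\exp\Big(-\mathcal I-\tfrac12\int|v|^2\Big).\tag{18}$$

For fixed $(\omega,W)$, the equation for $Z-\bar\Sigma W$ is an ordinary differential equation. The map $Z_{t_0}\mapsto Z_t$ is thus a diffeomorphism between open sets, with Jacobian $e^{\int\operatorname{div}b}$. Changing variables and using (18), we obtain

$$\mathbb E^0[\varphi\,\Gamma_t;\,t<\sigma]=\mathbb E^0\int_{\mathcal D}\varphi(z,\omega)\,\rho_t(z)\,\mathcal E\,\mathbf 1\{\text{the backward solution from }z\text{ reaches }t_0\}\,dz.$$

This change of variables preserves null sets. So, along a subsequence of partitions, $\mathcal I$ is still the almost everywhere limit of the same sums.

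Now fix $(z,\omega)$. The backward solution is adapted to the Brownian motion $\tilde W_u=W_{t-u}-W_t$, and the sums defining $-\mathcal I$ are the Itô sums of $\int v\cdot d\tilde W$. Hence $\mathcal E$ is the terminal value of an exponential local martingale. By Fatou's lemma, its expectation over $W$, on the event that the backward solution survives, is at most one. This proves (17). ∎

### Proof of Theorem 1

Consider the following property at time $t$.

$(\ast)$ *The current virtual history has its nominal law. The variables $\xi^j_t$ are independent of it and of each other, with laws $\mathcal N(0,\Theta_j)$.*

It holds at $t=0$ by Assumptions 1 and 3. In the basic version, we regard $[0,T]$ as a single window.

*Within a window.* Suppose $(\ast)$ holds at the start of a window $[t_0,t_1]$, and condition on the frozen remainder. The map $z\mapsto(z^0,\xi^1,\dots,\xi^r)$ has unit Jacobian, so $Z_{t_0}$ has density $\rho_{t_0}$. By Proposition 1 and Lemma 1, Lemma 2 applies on the whole space.

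Under the measure on the right of (17), $\omega$ is a Brownian motion, $(G_t,\xi^1,\dots,\xi^r)$ is an independent Gaussian vector, and $s$ is the endpoint of a rollout. Tame fields therefore have bounded moments on the window, and (17) gives

$$\mathbb E\int_{t_0}^{t_1\wedge\sigma}(|b|+|H|)\,dt<\infty.$$

So $(Z,\omega)$ stays bounded, and $\sigma>t_1$ almost surely. Both sides of (17) now define probability measures, and one dominates the other, so they are equal. This is $(\ast)$ at every time in the window.

*Between windows.* Splitting the history afresh does not change it. It remains to check that the $\mu_j$, and hence the $\xi^j$, do not jump.

Near $t=k+1$, on either side, $y$ has no drift and no noise, and its columns in $\Phi$ vanish. No derivative in $y$ therefore appears in (8). By (6) and (16), $\mathsf D$ and $\mathsf V$ map each $s$-derivative of $\log q_0$ to a fixed function of $(t,s)$ and such derivatives. By induction, $\mu_j$ is the same function, on both sides, of $(t,s,x^1,\dots,x^{j-1})$ and the $s$-derivatives of $\log q_0$ of order at least one.

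By (13), fixing $y$ on either side amounts to fixing the whole history except $\zeta_k$. So on both sides, at the current value of $y$, $q_0$ is a constant multiple of the density of $\tilde S_{k+1}$ when only $\zeta_k$ is resampled. This is also true at the end of the first window, where there is no $y$. The $s$-derivatives of $\log q_0$ thus agree, and $(\ast)$ holds for all $t$.

*Conclusion.* The state $S_t$ is the endpoint of the virtual rollout, so it has the reduced-order law. Also, $X^1_t=\mu(t,S_t)+\xi^1_t$, with $\xi^1_t$ independent of $S_t$. This proves the equality of laws in part 1, and the union bound gives (3).

Take $\Xi_t=(G_t,\Theta_1^{-1/2}\xi^1_t,\dots,\Theta_r^{-1/2}\xi^r_t)$. We have $|y|\le|G_t|$ and $X^j=\mu_j+\xi^j$. Tameness then gives (14) by induction on $j$, with constants independent of the window. The degrees in this induction depend only on $j$, because $F$ and $\mu$ have linear growth and bounded derivatives.

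To obtain the stated exponents, note that each term of $\mu_2$ is a bounded coefficient with bounded derivatives, multiplied by one of $1$, $F$, $G$ or $\xi^1$. Hence $\kappa=1$ for $r=1$. It also follows that $\nabla\mu_2$, $\nabla^2\mu_2$ and $\mathsf V\mu_2$ grow linearly and, by (16), that $\mathsf D\mu_2$ grows quadratically. In (8) for $\mu_3$, the last term is then cubic and the others are at most quadratic. Hence $\kappa=3$ for $r=2$. ∎

### Proof of Theorem 2

*Step 1: properties of $p^\circ$.* Fix $T$, and let $q^\omega$ be the density (12) of the basic version. The density of $S_t$ under $\mathbb P_R$ is $p_t=\mathbb E^0q_t^\omega$. A change of variables at fixed $\omega$ gives

$$p^\circ_t(s)=\mathbb E^0\big[q_t^\omega(s)\,\mathbf 1\{\text{the backward rollout from }(t,s)\text{ stays in }\mathcal S_{\rm safe}\}\big].\tag{19}$$

On $[0,T]$ we have $q^\omega\le Ce^{-|G|^2/2}$ and $|s|\le C(1+|G|+\|\omega\|_\infty)$. Hence $p^\circ\le p\le Ce^{-c|s|^2}$. The spatial derivatives of $q^\omega$ are bounded and continuous in $t$. Together with the Fokker–Planck equation, this shows that $p$ is smooth up to $t=0$.

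The difference $p-p^\circ$ solves the same equation in distributions on $(0,\infty)\times\mathcal S_{\rm safe}$, and its mass there tends to zero as $t\downarrow0$. Extend it by zero to small negative times, and extend $\bar F$ smoothly. It remains a solution. Hörmander's theorem [21] states that such a solution is smooth if the noise directions and their iterated brackets with the space-time drift span $\mathbb R^n$. Assumption 2 guarantees this, so $p^\circ$ has a smooth version on $[0,T]\times\mathcal S_{\rm safe}$.

For every safe $s$ and $t>0$, there is a smooth curve in $\mathcal O$ whose value and first $l-1$ derivatives at time $t$ are $(s_1,\dots,s_l)$. By Assumption 2, this curve is produced by some $\omega$. Nearby noise paths have positive Wiener measure, so (19) is positive. It is also lower semicontinuous by Fatou's lemma, and hence locally bounded away from zero. The smooth version is therefore positive, and $p^\circ$ is a base density.

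Let $\mathsf d(s)$ be the distance from $s_1$ to $\partial\mathcal O$, for $s_1\in\bar{\mathcal O}$. If $l=1$, the backward rollout from a boundary point almost surely leaves $\bar{\mathcal O}$ immediately, by the law of the iterated logarithm. If $l\ge2$, it does so at each boundary point where $s_2\cdot\nabla_{s_1}\mathsf d>0$. By continuity of the flow and dominated convergence, (19) tends to zero at these boundary points for every $t>0$.

*Step 2: the lifetime is $\tau$.* All fields are now deterministic, so $H=0$. Apply Lemma 2 on $\mathcal D=\mathcal S_{\rm safe}\times\mathbb R^{rm}$. It shows that the law $\nu_t$ of $Z_t$ on $\{t<\sigma\}$ satisfies $\nu_t\le\rho_t$.

It follows that $\int_0^{\sigma\wedge T}|F|\,dt<\infty$ almost surely, so $S$ has a limit at $\sigma$ on $\{\sigma\le T\}$. When $s$ ranges over a compact safe set, the closed-loop drift grows polynomially in the $\xi^j$ and is integrable against $\rho$. If the limit of $S$ were safe, the whole drift would thus be integrable along the path, and $Z$ would converge inside $\mathcal D$. This contradicts the definition of $\sigma$. Hence $\sigma=\tau$.

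*Step 3: no mass is lost.* Choose a concave, nondecreasing $C^2$ function $\chi$ on $[0,\infty)$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. For large $k$, the function $\chi_k=\chi(k\mathsf d)$ is $C^2$ on the closure of the safe set and vanishes on its boundary. Let $L^x=F(t,s,x)\cdot\nabla+\frac12\Sigma\Sigma^\top:\nabla^2$. Concavity gives

$$L^x\chi_k\le k\chi'(k\mathsf d)\,(L^x\mathsf d)_+.$$

Apply Dynkin's formula up to $t\wedge\tau$ in both models and subtract. The $(s,x^1)$-marginal of $\rho$ is $p^\circ\pi$, and $0\le\rho-\nu\le\rho$. Therefore

$$\int\chi_k\,d(\rho_t-\nu_t)=\int_0^t\!\!\int L^{x^1}\chi_k\,d(\rho_u-\nu_u)\,du\le Ck\int_0^t\!\!\int_{0<\mathsf d<1/k}w_u\,p_u^\circ\,ds\,du,$$

where $w_u(s)=\int(L^x\mathsf d)_+\,\pi_u(dx\mid s)\le C(1+|s|)$.

For $l\ge2$, $w_u=(s_2\cdot\nabla_{s_1}\mathsf d)_+$. So in all cases, Step 1 shows that $w_up_u^\circ$, with the version (19), tends to zero at every boundary point and has a Gaussian upper bound. By dominated convergence in normal coordinates at the boundary, the right side tends to zero as $k\to\infty$. Since $\chi_k\uparrow1$, we conclude that $\nu_t=\rho_t$. ∎

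### Proof of Theorem 3

(a) On $[0,T]$, the state of (4) is uniformly sub-Gaussian. Theorem 1 therefore gives

$$\mathbb P_K(|U_t|\ge\bar U/2)\le C\exp(-c\bar U^{2/\kappa}).$$

On each window $[t_0,t_1]$, $U$ is an Itô process whose drift $\beta$ and diffusion coefficient $\varsigma$ are tame. By $(\ast)$, they have bounded moments.

Let $\chi:\mathbb R^m\to[0,1]$ vanish on $\{|u|\le\bar U/2\}$, equal one on $\{|u|\ge\bar U\}$, and have first and second derivatives bounded independently of $\bar U$. Itô's formula and optional stopping give

$$\mathbb P_K\Big(\sup_{[t_0,t_1]}|U|\ge\bar U\Big)\le\mathbb E\chi(U_{t_0})+C\int_{t_0}^{t_1}\mathbb E\big[|\beta|+|\varsigma|^2;\,|U_t|\ge\bar U/2\big]dt.$$

Applying Cauchy–Schwarz and summing over the windows bounds the probability of reaching $\bar U$ by (15). The limited and unlimited systems coincide outside this event. Under the additional hypotheses, all constants are uniform over the windows.

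(b) Let $\mathbb E_0$ and $\mathbb E_1$ refer to the initial laws $\mathcal N(0,1)$ and $\mathcal N(0,\frac12)$, and let $\phi(s)=e^{-s^2/2}$. The controller is the same for both laws. So in each model, the second path law has density $\sqrt2\,\phi(S_0)$ with respect to the first. With $\psi(s)=(\phi(s)-\phi(S_0))^2$, this gives

$$\mathbb E_0\psi(S_t)=\mathbb E_0\phi(S_t)^2-\sqrt2\,\mathbb E_1\phi(S_t)+\mathbb E_0\phi(S_0)^2.$$

Let $\Delta$ be the larger of the two total variation distances between the full-order and reduced-order laws of $S_t$. Then

$$\big|\mathbb E_0^K\psi(S_t)-\mathbb E_0^R\psi(S_t)\big|\le(1+\sqrt2)\,\Delta.\tag{20}$$

In the full-order system, $S_t$ is within $\bar Ut^2/2$ of $S'_t=S_0+tX_0+\sqrt2\,W^0_t$. Since $|\psi'(s)|\le C|s-S_0|$, replacing $S_t$ by $S'_t$ changes $\mathbb E_0\psi$ by $O(\bar Ut^{5/2}+\bar U^2t^4)$.

Given $S_0$, the variable $S'_t$ has law $\mathcal N((1-t)S_0,\,2t+t^2)$, while the reduced-order state has law $\mathcal N(e^{-t}S_0,\,1-e^{-2t})$. The means differ by $O(t^2|S_0|)$ and the variances by $3t^2+O(t^3)$. The derivatives of a Gaussian expectation of $\psi$ in the mean and in the variance are $\mathbb E\psi'$ and $\frac12\mathbb E\psi''$. Since $\psi'(S_0)=0$ and $\psi''(S_0)=2\phi'(S_0)^2$,

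$$\mathbb E_0^K\psi(S_t)-\mathbb E_0^R\psi(S_t)=3t^2\,\mathbb E_0\phi'(S_0)^2+O(\bar Ut^{5/2}+\bar U^2t^4).$$

Take $t=c_1\bar U^{-2}$ with a small universal $c_1$. The first term then dominates, and (20) gives $\Delta\ge c\,\bar U^{-4}$. ∎

## VI. Quadrotor Example

Consider the planar quadrotor of [1], with unit mass, position $s_1$, velocity $s_2$, pitch $x^1$ and pitch rate $x^2$. With $\mathbf e(x)=(\sin x,\cos x)$,

$$F(s,x^1)=\big(s_2,\ F_{\rm th}(s)\,\mathbf e(x^1)-(0,9.81)\big).$$

Assumption 1 holds if the mean thrust $F_{\rm th}$ and the mean pitch command $\mu$ are $\tanh$ networks and the initial state is Gaussian. The position columns of (9) vanish, and the velocity columns form the vector

$$\Phi_v=\Theta\,F_{\rm th}(s)\int_0^1e^{-\Theta(1-\lambda^2)/2}\,\mathbf e'\big(\mu(s)+\lambda\xi^1\big)\,d\lambda.$$

Suppose first that $\Sigma=0$ and $N_1=0$. The outer dynamics are then noiseless, as in the experiments of [1], and (1) gives no bound. The base density is the actual density of the reduced-order state, and (8) becomes

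$$\begin{aligned}\mu_2&=\nabla\mu\cdot F+\operatorname{div}_{s_2}\Phi_v+\Phi_v\cdot\nabla_{s_2}\log q_0,\\U&=\frac{d}{dt}\mu_2-\frac{\Theta_2}{\Theta}\,(x^1-\mu)-\frac{N_2^2}{2\Theta_2}\,(x^2-\mu_2),\end{aligned}$$

where $\frac{d}{dt}=\partial_t+F\cdot\nabla_s+x^2\partial_{x^1}$.

This is a proportional-derivative attitude loop with feedforward. The new part is the pair of $\Phi_v$ terms in the rate reference, which correct the spreading of the state distribution caused by a persistent pitch error. By Theorem 1, the transfer is lossless for every value of the proportional gain $\Theta_2/\Theta$.

With white-noise forces on both velocity components, Assumption 2 holds with $l=2$. If the reduced-order state is uniformly sub-Gaussian, a torque limit of order $\log^{3/2}((1+T)/\epsilon)$ keeps the added risk below $\epsilon$. The safe set in [1] is a half-plane in position, so Theorem 2 applies to its interior as well.

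## VII. Conclusion

For the cascade systems studied here, a safety certificate obtained on the reduced-order model can be transferred with no loss. The inner loop achieves this by reproducing the distribution that the policy induces, and the variation of the reference plays no role. The required input can be computed from rollouts of the reduced-order model, and limiting it has a stretched-exponentially small effect.

The results concern distributions at each time and the distribution of the failure time. They do not assert that the two systems have the same law on paths. We have not analyzed sampled implementations or uncertain inner dynamics, and we report no experiments. It also remains open whether the exact equality of Theorem 2 can be achieved with inputs satisfying a bound such as (14).
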